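\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exam}{Example}
\newenvironment{prf}{\emph{Proof: }}{\hfill QED.}

\begin{document}
\title{A Short Proof of the Yang--Dong--Chen Upper Bounds on Sizes of Permutation Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(n,d)$ be the largest number of permutations of $n$ symbols with pairwise Hamming distances at least $d$. Yang, Dong and Chen gave two upper bounds on $P(n,d)$, one for each parity of $d$, and showed that in certain ranges they are asymptotically better than the Deza--Vanstone and sphere packing bounds. We obtain both bounds, for all $3\le d\le n$, from a single count, and both comparisons from a single term of the resulting formula. The shorter comparison also gives a stronger conclusion. If $d\to\infty$ and $d/\sqrt n\to\gamma$, with $\gamma<e$ for even $d$ and $2<\gamma<e$ for odd $d$, then the two classical bounds are improved by a factor of order at least $d$.
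\end{abstract}

\section{Introduction}

An $(n,d)$ permutation array (PA) is a set of permutations of $n$ symbols, called codewords, any two of which differ in at least $d$ positions. We write $P(n,d)$ for the largest size of such a set. These arrays are used as codes in power line communication~\cite{CCD}, and for most parameters only bounds on $P(n,d)$ are available.

The main results of Yang, Dong and Chen~\cite{YDC} are two upper bounds on $P(n,d)$ and two theorems comparing them with the classical bounds. This note gives a short, self-contained proof of all four.

\subsection{Concepts and Notations}

Let $S_n$ be the set of permutations of $Z_n=\{0,\ldots,n-1\}$, written as $n$-tuples and equipped with the Hamming distance. Let $D_i$ count the derangements of $i$ symbols, with $D_0=1$. Recall that $D_i/i!\le1$ and $D_i/i!\to1/e$. The number of permutations at distance $i$ from a given one is
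\begin{equation}\label{eq:sphere}
s_i=\binom ni D_i=n(n-1)\cdots(n-i+1)\,\frac{D_i}{i!},
\end{equation}
so a ball of radius $r$ has $V(n,r)=s_0+\cdots+s_r$ elements.

We identify binary words with their supports. Thus, for $0\le\lambda<w$, the usual constant-weight code number $A(m,2(w-\lambda),w)$ is the largest number of $w$-subsets of an $m$-set that meet pairwise in at most $\lambda$ points. It is nondecreasing in $m$, and $A(m,2w,w)=\lfloor m/w\rfloor$.

\subsection{Previous Results}

The two classical bounds are the Deza--Vanstone bound and the sphere packing bound. They serve here only as objects of comparison.

\begin{thm}[\cite{DV}]
$P(n,d)\le DV(n,d):=n!/(d-1)!$.
\end{thm}

\begin{thm}[see \cite{CCD}]
$P(n,d)\le SP(n,d):=n!/V(n,\lfloor(d-1)/2\rfloor)$.
\end{thm}

Linear programming~\cite{Tar} and eigenvalue methods~\cite{AJMR} improve on these for some small parameters.

Theorems 5 and 6 of~\cite{YDC} state that
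\begin{equation}\label{eq:even}
P(n,2k)\le\frac{n!}{V(n,k-1)+\dfrac{\binom nkD_k}{\lfloor n/k\rfloor}}
\end{equation}
for $2\le k\le\lfloor n/2\rfloor$, and that
\begin{equation}\label{eq:odd}
P(n,2k+1)\le\frac{n!}{V(n,k)+\dfrac{\binom n{k+1}D_{k+1}-A(n-k,2k,k+1)\binom nkD_k}{A(n,2k,k+1)}}
\end{equation}
for $2\le k\le\lfloor(n-k-1)/2\rfloor$. Theorems 7 and 8 of~\cite{YDC} take $d=\beta n^\alpha$ and show that $\min\{DV(n,d),SP(n,d)\}$ exceeds these bounds by an amount tending to infinity. For even $d$ they assume $0<\alpha<1/2$ and $\beta>0$, or $\alpha=1/2$ and $0<\beta<e$. For odd $d$ they assume $\alpha=1/2$ and $2<\beta<e$. We know of no later proof of these four theorems.

The principle behind (\ref{eq:even}) and (\ref{eq:odd}), both in~\cite{YDC} and here, is Johnson's~\cite{Joh}: count the words just outside the packing balls. Mounits, Etzion and Litsyn~\cite{MEL} develop it for metric association schemes. That setting does not include the Hamming distance on $S_n$, where no two points are at distance one.

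Another short route to upper bounds is that of Frankl and Deza~\cite{FD}, who divide $n!$ by the size of a set of diameter less than $d$. Their sets give (\ref{eq:even}) with $n/k$ in place of $\lfloor n/k\rfloor$, so the asymptotic gain for even $d$ is already implicit in their work. This route cannot give (\ref{eq:even}) itself. For $d=4$ and odd $n$ the denominator in (\ref{eq:even}) is $n+1$, whereas for large $n$ a subset of $S_n$ of diameter at most $3$ has at most $n$ elements (\cite{FD}; see also \cite[Section 1.1]{KKLS}).

\subsection{Organization and New Results}

Section II proves (\ref{eq:even}) and (\ref{eq:odd}) together, for all $3\le d\le n$. The proof in~\cite{YDC} goes through constant-weight PAs and four facts about them, two of which involve constructions. It then treats the two parities separately, with a further weighted inequality for odd $d$. We keep the underlying double count and remove these intermediate steps. All that is needed is the intersection inequality (\ref{eq:meet}) below, whose equal-size case occurs in the proof of \cite[Theorem 4(I)]{YDC}.

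Section III proves the two comparison theorems together, by a different argument from that of~\cite{YDC}. There, Lemmas 4--6 carry out a Stirling expansion with a case analysis and estimate a difference of fractions for each parity. For odd $d$ this means weighing the two terms of the inner numerator in (\ref{eq:odd}) against each other. We observe that the negative term need not be estimated at all, because the volume of the ball absorbs it. The one term that remains is enough to show that, in the ranges stated above, the \emph{ratio} of $\min\{DV,SP\}$ to the bound tends to infinity, as well as the difference.

\section{The Upper Bounds}

Given $3\le d\le n$, put
\[
w=\lceil d/2\rceil,\qquad r=w-1=\lfloor(d-1)/2\rfloor,\qquad \lambda=2w-d,
\]
so that $\lambda=0$ for even $d$ and $\lambda=1$ for odd $d$. Write $V=V(n,r)$ and
\[
a=A(n,2(w-\lambda),w),\qquad b=\lambda\,A(n-r,2(w-\lambda),w),\qquad
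W=V+\frac{s_w-bs_r}{a}.
\]
Since $b\le a$, $s_r\le V$ and $2\le w\le n$, we have
\begin{equation}\label{eq:absorb}
W\ge s_w/a>0.
\end{equation}

\begin{thm}\label{thm:bound}
For $3\le d\le n$,
\[
P(n,d)\le U(n,d):=n!/W.
\]
\end{thm}

For $d=2k$ we have $w=k$, $a=\lfloor n/k\rfloor$ and $b=0$, which gives (\ref{eq:even}). For $d=2k+1$ we have $w=k+1$, $a=A(n,2k,k+1)$ and $b=A(n-k,2k,k+1)$, which gives (\ref{eq:odd}).

\begin{prf}
Let $C$ be an $(n,d)$ PA with $M$ codewords. Fix $\mathbf x\in S_n$, and for $\mathbf c\in C$ let $\Delta_{\mathbf c}=\{j\in Z_n:c_j\ne x_j\}$. Distinct codewords $\mathbf c,\mathbf c'$ agree outside $\Delta_{\mathbf c}\cup\Delta_{\mathbf c'}$. This union therefore has at least $d$ points, that is,
\begin{equation}\label{eq:meet}
|\Delta_{\mathbf c}\cap\Delta_{\mathbf c'}|\le|\Delta_{\mathbf c}|+|\Delta_{\mathbf c'}|-d.
\end{equation}

Let $B(\mathbf x)$ be the number of codewords at distance $w$ from $\mathbf x$. By (\ref{eq:meet}), their sets $\Delta_{\mathbf c}$ are $w$-sets meeting pairwise in at most $\lambda<w$ points. Hence they are distinct, and $B(\mathbf x)\le a$.

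Suppose that $\mathbf x$ is at distance $i\le r$ from some codeword $\mathbf c'$. By (\ref{eq:meet}) again, each of those $w$-sets satisfies
\[
0\le|\Delta_{\mathbf c}\cap\Delta_{\mathbf c'}|\le w+i-d=(i-r)+(\lambda-1).
\]
So $B(\mathbf x)=0$ unless $i=r$ and $\lambda=1$. In that case all the $w$-sets avoid the $r$-set $\Delta_{\mathbf c'}$, and $B(\mathbf x)\le b$.

The balls of radius $r$ about the codewords are disjoint, as $2r<d$. Thus $n!-MV$ permutations lie in none of them, and $Ms_r$ are at distance exactly $r$ from a codeword. Counting the pairs $(\mathbf c,\mathbf x)\in C\times S_n$ at distance $w$ gives
\begin{equation}\label{eq:count}
Ms_w=\sum_{\mathbf x\in S_n}B(\mathbf x)\le a\,(n!-MV)+b\,Ms_r,
\end{equation}
which is $MW\le n!$.
\end{prf}

The explicit form of the odd bound, \cite[Corollary 2]{YDC}, follows from the same count and an estimate of Johnson~\cite{Joh}.

\begin{cor}\label{cor:explicit}
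For $3\le 2k+1\le n$, inequality (\ref{eq:odd}) remains true when $A(m,2k,k+1)$ is replaced, for both $m=n$ and $m=n-k$, by
\[
J(m)=\left\lfloor\frac m{k+1}\left\lfloor\frac{m-1}k\right\rfloor\right\rfloor.
\]
\end{cor}

\begin{prf}
If $(k+1)$-subsets of an $m$-set meet pairwise in at most one point, then those through a given point are otherwise disjoint, so they number at most $\lfloor(m-1)/k\rfloor$. Summing over the points gives $A(m,2k,k+1)\le J(m)$. Increasing $a$ and $b$ preserves (\ref{eq:count}), and (\ref{eq:absorb}) still holds because $J(n-k)\le J(n)$.
\end{prf}

\section{Comparison of Upper Bounds}

The bounds $DV$, $SP$ and $U$ have the same numerator, and their denominators are $(d-1)!$, $V$ and $W$. About $W$ we use only (\ref{eq:absorb}), so $b$ plays no further part. To bound $a$ we use the standard Cauchy--Schwarz argument of Johnson~\cite{Joh}, also known as Corr\'adi's lemma \cite[Section 2.1]{Juk}.

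\begin{lem}\label{lem:cs}
For $3\le d\le n$, we have $n/a\ge w-\lambda n/w$.
\end{lem}

\begin{prf}
Take $a$ subsets of $Z_n$ of size $w$ meeting pairwise in at most $\lambda$ points, and let $t_j$ of them contain $j$. Then $\sum_jt_j^2$ is the sum of $|X\cap Y|$ over all ordered pairs $(X,Y)$ of these sets, so
\[
(aw)^2=\Big(\sum_jt_j\Big)^2\le n\sum_jt_j^2\le n(aw+\lambda a^2).
\]
Divide by $a^2w$.
\end{prf}

\begin{thm}\label{thm:compare}
Let $n\to\infty$ through pairs $(n,d)$ such that $d$ has a fixed parity, $d\to\infty$ and $d/\sqrt n\to\gamma$. For even $d$, assume $0\le\gamma<e$ and put $\delta=1$. For odd $d$, assume $2<\gamma<e$ and put $\delta=1-4/\gamma^2$. Then
\begin{equation}\label{eq:ratio}
\frac{\min\{DV(n,d),SP(n,d)\}}{U(n,d)}\ge(\delta-o(1))\,\frac d2 .
\end{equation}
In particular, $\min\{DV(n,d),SP(n,d)\}-U(n,d)\to\infty$.
\end{thm}

When $d=\beta n^\alpha$, we have $\gamma=0$ for $0<\alpha<1/2$ and $\gamma=\beta$ for $\alpha=1/2$. So this contains Theorems 7 and 8 of~\cite{YDC}.

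\begin{prf}
Since $r\to\infty$ and $r=o(n)$, formula (\ref{eq:sphere}) gives
\[
s_r^{1/r}\sim n,\qquad s_w\sim ns_r,\qquad V\sim s_r.
\]
For the last relation, note that each of the $r$ terms $s_0,\ldots,s_{r-1}$ is at most $n(n-1)\cdots(n-r+2)=O(s_r/n)$.

As $d-1\in\{2r,2r+1\}$, the elementary limit $(m!)^{1/m}\sim m/e$ yields
\[
\left(\frac{(d-1)!}{s_r}\right)^{1/r}\sim\frac{(2r/e)^2}{n}\longrightarrow\frac{\gamma^2}{e^2}<1.
\]
For large $n$, therefore, $(d-1)!<s_r\le V$, and the minimum in (\ref{eq:ratio}) is $SP(n,d)$. By (\ref{eq:absorb}) and Lemma~\ref{lem:cs},
\[
\frac{SP(n,d)}{U(n,d)}=\frac WV\ge\frac{s_w}{aV}\sim\frac na\ge w\left(1-\frac{\lambda n}{w^2}\right)\sim\frac{\delta d}2 .
\]
This proves (\ref{eq:ratio}). The last assertion follows because $\delta>0$ and $U(n,d)\ge P(n,d)\ge1$.
\end{prf}

The two numerical examples of~\cite{YDC} can also be read off from the denominators.

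\begin{exam}
Let $n=20$. For $d=8$ we have $(d-1)!=5040$ and $V=2471$, while $W=2471+43605/5=11192$. For $d=9$ we have $(d-1)!=40320$ and $V=46076$, while Corollary~\ref{cor:explicit}, with $J(20)=16$ and $J(16)=9$, gives the denominator
\[
46076+\frac{682176-9\cdot43605}{16}>64184.
\]
\end{exam}

\end{document}
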